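\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sM}{\mathsf{M}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{An Unbiased Stein's Method of Moments:\\
Reaching the Cram\'er--Rao Bound without Sufficient Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
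The Cram\'er--Rao inequality is about unbiased estimators, yet the estimators that reach it in large samples are usually biased. We show that a Stein characterisation removes this conflict. Let i.i.d.\ observations come from a family with a Stein operator that is affine in the parameter, has a supply of bounded test equations and characterises each law among signed measures. Then any unbiased estimator with locally bounded variance, of any quantity, can be turned into an explicit estimator that is exactly unbiased over the whole family and asymptotically attains the Cram\'er--Rao bound at every regular parameter. No density is evaluated. For the Pearson system (quadratic Stein kernel, finite variance) we find exactly unbiased estimators of all four coefficients. They need twelve observations for bounded densities and more for densities with strong poles, and they attain the bound at laws of every type, endpoints with infinite information being treated as known. The method extends to variance-gamma laws with shape $r>2$, and to stable laws that have index $\alpha\in(1/2,2)$ and are not totally skewed, where it gives an unbiased efficient estimator of $1/\alpha$. Under uniform moment and information bounds, it also estimates a quantity shared by many samples efficiently, however slowly their size grows in comparison with their number.
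\end{abstract}

\section{Introduction}

An unbiased estimator of small variance is one of the oldest goals of parametric statistics, and the Cram\'er--Rao inequality says how small the variance can be. For independent and identically distributed (i.i.d.) observations from a regular model, the maximum likelihood estimator (MLE) reaches this bound in large samples, but it is rarely unbiased. The jackknife and related corrections \cite{firth} remove the leading terms of the bias, and an attempt to remove all of them can make the variance explode \cite{doss}. What remains of the bias does little harm in one large sample. It dominates the error when many small samples are combined, since averaging reduces only the variance \cite{neyman,li,hahn}.

Two classical mechanisms give exact unbiasedness together with efficiency. In exponential families one conditions on a complete sufficient statistic \cite{portnoy}, and in transformation families one uses equivariance \cite{port}. In general the two properties are incompatible, and even a minimum variance unbiased estimator may be inefficient \cite{pfanzagl}. Barankin \cite{barankin} and Stein \cite{stein50} described the best unbiased estimator at a given parameter value, but their estimator depends on that value. Closed-form unbiased estimators have been found for particular parameters of the gamma \cite{papadatos}, generalised Pareto \cite{oorschot} and stable \cite{fan} distributions, at some loss of efficiency. The Pearson system \cite{pearson} shows how limited our knowledge is. Fisher \cite{fisher} used it to demonstrate the inefficiency of the method of moments, its likelihood is unbounded, and we know of no unbiased estimator of its shape coefficients, efficient or not.

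Ebner, Fischer, Gaunt, Picker and Swan \cite{efgps} introduced Stein's method of moments (SMOM), in which an empirical Stein identity is solved for the parameter. They obtained explicit efficient estimators from test functions built from the distribution function, and they observed in simulations that these often have less bias than the MLE. They closed by asking for an extension to laws with no tractable first-order operator, naming the variance-gamma and stable distributions. Later work has computed the asymptotic bias of such estimators \cite{nik} and studied their efficiency and their relation to score matching \cite{kume,nagai1,nagai2}. Efficiency alone can also be had from a growing or continuous set of moment conditions \cite{feuerverger,chamberlain,carrasco}. All these estimators are nonlinear functions of sample means, and in general they are biased.

In this paper we show that the bias can be removed completely, at no asymptotic cost. The system of equations behind SMOM is linear, so the determinant of its coefficients vanishes at every law of the model. If the rows are evaluated on different observations, this determinant is an unbiased estimator of zero that contains no parameter. We prove that these determinants account for all the excess variance of any unbiased estimator, and that one regression removes it. The consequences are as follows.

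\begin{itemize}
\item Under a characterising operator that is affine in the parameter, every quantity that has an unbiased estimator with locally bounded variance has an explicit, exactly unbiased estimator that attains the Cram\'er--Rao bound asymptotically at all regular parameters (Theorems \ref{thm:main} and \ref{thm:affine}). This includes every probability $P_\theta(X\le x)$ in the Cauchy, Student and Lomax families.
\item The four coefficients of a Pearson law with finite variance have exactly unbiased estimators, from a sample size that depends only on the strength of the poles of the density. They attain the bound without knowledge of the type or the support, also at non-regular laws (Theorem \ref{thm:pearson}).
\item The method applies to stable and variance-gamma laws, which answers the question in \cite{efgps}. Efficiency is proved for stable laws with $1/2<\alpha<2$ that are not totally skewed, and for variance-gamma laws with $r>2$ (Theorems \ref{thm:stable} and \ref{thm:vg}).
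\item Under uniform moment and information bounds, a quantity shared by $S$ samples of size $n$, each with its own randomly drawn nuisance parameters, is estimated efficiently as $n\to\infty$ with no condition on $S$ (Theorem \ref{thm:many}). The bias corrections in \cite{li,hahn} need $S$ to grow at most like a power of $n$.
\end{itemize}

Several ingredients are classical. Unbiased estimators of zero govern minimum variance estimation \cite{rao}. They have been studied for algebraically constrained exponential families \cite{wijsman,linnik} and under known moment constraints \cite{hoeffding77}. Stein identities for a \emph{known} law serve as control variates in Monte Carlo integration \cite{oates}, and our sample splitting is that of \cite{schick}. To our knowledge, the elimination of the unknown parameter by determinants with no loss of information, and the unbiased estimator of the Pearson coefficients, are new. All proofs are in Appendix \ref{app}.

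\emph{Notation.} A model $\cP$ is a set of probability laws. The observations $X_1,X_2,\ldots$ are i.i.d.\ with law $P\in\cP$, and $L^2_0(P)$ is the space of centred square-integrable functions, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_P$. We write $\|\cdot\|$ for the Euclidean or $\ell^2$ norm, and $C$ for constants that may change from line to line. A \emph{kernel of degree $m$} is a measurable function $W$ of $m$ observations. Its H\'ajek projection is
\[
W^\flat(x)=\sum_{i=1}^m\big(\E[W\mid X_i=x]-\E[W]\big).
\]
Symmetrising $W$ or adding unused arguments changes neither $\E[W]$ nor $W^\flat$.

\section{Elements of Stein's Method}\label{sec:stein}

As in \cite{efgps}, we consider operators in which observations and parameters separate. We allow the operator to act on several observations at once. A \emph{Stein system} for $\cP$ consists of kernels $M_1,M_2,\ldots$ of a common degree $d$, with values in the row vectors of length $q\ge2$, and of a map $g:\cP\to\R^q\setminus\{0\}$, such that
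\begin{equation}\label{eq:stein}
\E_P\|M_j\|<\infty\quad\text{and}\quad \E_P[M_j]\,g(P)=0\qquad\text{for all }j\text{ and all }P\in\cP .
\end{equation}
One should read $M_jg(P)$ as $\A_Pf_j$, the Stein operator of $P$ applied to the $j$th test function. The system may come with a finite list $\cR$ of homogeneous polynomials that vanish on $g(\cP)$. This list is empty unless we say otherwise. We put
\[
B=\Big(\sum_j\|M_j\|^2\Big)^{1/2}.
\]
If each $M_j$ is bounded, we rescale the test functions so that $B\le1$. By a \emph{dense sequence} in $C_c^\infty(a,b)$ we mean one whose scalar multiples approximate every element in the $C^2$ norm, with supports in a fixed compact set.

\begin{Example}[Density approach]\label{ex:density}
Let $P_\theta$ have a continuous positive density $p_\theta$ on $(a,b)$, and let $\A_\theta f=(\tau_\theta p_\theta f)'/p_\theta$, where $\tau_\theta p_\theta$ is continuously differentiable and nowhere zero. Suppose that $\A_\theta=\A_0+\theta_1\A_1+\cdots+\theta_p\A_p$ for first-order operators $\A_i$ with locally bounded coefficients. A dense sequence $(f_j)$ in $C_c^\infty(a,b)$ gives a Stein system with $d=1$, bounded rows $M_j=(\A_0f_j,\ldots,\A_pf_j)$ and $g=(1,\theta^\top)^\top$. For instance, the operators
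\[
(x^2+\nu)f'-(\nu-1)xf,\qquad (x+\lambda)f'-\alpha f,\qquad (x^2-2\mu x+\mu^2+\gamma^2)f'
\]
of the Student, Lomax and Cauchy laws \cite{efgps} are affine in $\nu$, in $(\alpha,\lambda)$ and in $(\mu,\mu^2+\gamma^2)$.
\end{Example}

The quantity to be estimated is $\psi(P)=\E_P[u]$, where $u$ is a kernel that is integrable under every $P\in\cP$. Any quantity that has an unbiased estimator at some sample size is of this form.

Since some of our models are not regular, we define the Cram\'er--Rao bound along paths. A path $(P_t)_{|t|<\varepsilon}$ in $\cP$ with $P_0=P$ is \emph{admissible}, with score $h$, if it is differentiable in quadratic mean at $0$, that is, $(\sqrt{p_t}-\sqrt{p_0})/t\to h\sqrt{p_0}/2$ in $L^2$, and if $\E_{P_t}[u^2+B^2]$ is bounded. Every kernel $W$ whose second moment is bounded along the path satisfies
\begin{equation}\label{eq:derivative}
\frac{d}{dt}\E_{P_t}[W]\Big|_{t=0}=\langle W^\flat,h\rangle .
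\end{equation}
Indeed, in terms of product densities, the difference quotient is the integral of $W(\sqrt{p_t}+\sqrt{p_0})$ against $(\sqrt{p_t}-\sqrt{p_0})/t$. The first factor converges weakly in $L^2$ and the second strongly.

Take finitely many admissible paths with linearly independent scores. Let $\cT$ be the span of these scores, $I$ their Gram matrix and $\dot\psi$ the vector of derivatives of $\psi$. By \eqref{eq:derivative}, the \emph{Cram\'er--Rao bound} is
\begin{equation}\label{eq:cr}
V(P)=\dot\psi^\top I^{-1}\dot\psi=\|\varphi_P\|_P^2,\qquad \varphi_P=\text{orthogonal projection of }u^\flat\text{ onto }\cT .
\end{equation}
An unbiased estimator based on $n$ observations, whose variance is bounded along these paths, has variance at least $V(P)/n$ at $P$. In a parametric model we call an interior point $\theta$ \emph{regular} if the model is differentiable in quadratic mean there, with invertible Fisher information $I(\theta)$. When the coordinate lines through such a point are admissible, they give the usual bound $\nabla\psi^\top I(\theta)^{-1}\nabla\psi$.

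\section{An Unbiased Stein's Method of Moments}

\subsection{Definition and properties}\label{sec:def}

For $J=(j_1,\ldots,j_{q-1})$, evaluate the rows $M_{j_1},\ldots,M_{j_{q-1}}$ on disjoint blocks of observations. Let $N_J\in\R^q$ be their cofactor vector, defined by
\[
zN_J=\det(z;M_{j_1};\ldots;M_{j_{q-1}})\qquad\text{for all row vectors }z .
\]
By independence, $\E_P[N_J]$ is the cofactor vector of the mean rows, so by \eqref{eq:stein} it is a multiple of $g(P)$, possibly zero. SMOM takes ratios of the cofactors of sample means. We do not divide, and instead form the kernels
\begin{equation}\label{eq:zero}
M_jN_J\qquad\text{and}\qquad \widetilde R(N_J,\ldots,N_J),\quad R\in\cR .
\end{equation}
Here $\widetilde R$ is the symmetric multilinear form associated with $R$, and each factor or argument uses its own observations. \emph{These kernels have mean zero under every law in $\cP$.} Enumerate them as $K_1,K_2,\ldots$. Their degrees are bounded, so we may regard them and $u$ as symmetric kernels of one degree $m$.

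For $\deg u\le n<2m$, let $\hat\psi_n$ be the U-statistic with kernel $u$. For $n\ge2m$, put $K^{(n)}=(K_1,\ldots,K_n)^\top$ and split the sample into halves of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. From the first half take $L=\lfloor n_1/m\rfloor$ disjoint blocks $(X_l',Z_l)$, where $X_l'$ is one observation and $Z_l$ consists of $m-1$ others. Compute
\begin{equation}\label{eq:ridge}
\hat y_i=\frac mL\sum_{l=1}^Lu(X_i',Z_l),\quad
\hat\kappa_i=\frac mL\sum_{l=1}^LK^{(n)}(X_i',Z_l),\quad
\tilde\beta=\Big(\sum_{i=1}^L\hat\kappa_i\hat\kappa_i^\top+\frac{L}{\log n}\,\mathrm{Id}\Big)^{-1}\sum_{i=1}^L\hat\kappa_i\hat y_i .
\end{equation}
Set $\hat\beta=\tilde\beta$ if $\|\tilde\beta\|\le\log n$, and $\hat\beta=0$ otherwise. Let $U^{(2)}$ be the U-statistic of the second half with kernel $u-\hat\beta^\top K^{(n)}$. Define $U^{(1)}$ in the same way with the halves exchanged, and put
\[
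\hat\psi_n=\big(n_1U^{(1)}+n_2U^{(2)}\big)/n .
\]
A vector-valued $\psi$ is estimated coordinate by coordinate. Efficiency at a law $P$ will follow from the next assumption, which concerns that law only.

\begin{Assumption}\label{ass}\leavevmode
\begin{description}
\item[(a)] $\E_P[u^2+B^{2+\delta}]<\infty$ for some $\delta>0$.
\item[(b)] The only vectors $v$ with $\E_P[M_j]v=0$ for all $j$ are the multiples of $g=g(P)$.
\item[(c)] There are finitely many admissible paths through $P$ whose scores span a space $\cT$ with the following property. If $h\in L^2_0(P)$ and $v\in\R^q$ satisfy $\nabla R(g)^\top v=0$ for all $R\in\cR$ and
\begin{equation}\label{eq:lin}
\langle(M_jg)^\flat,h\rangle+\E_P[M_j]\,v=0\qquad\text{for all }j,
\end{equation}
then $h\in\cT$.
\end{description}
\end{Assumption}

Equation \eqref{eq:lin} is the Stein identity \eqref{eq:stein}, linearised in the law and in the coefficients. Part (c) is therefore the infinitesimal form of a Stein characterisation.

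\begin{Theorem}\label{thm:main}
For every $P\in\cP$ and every $n\ge\deg u$ we have $\E_P[\hat\psi_n]=\psi(P)$. At every $P$ that satisfies Assumption \ref{ass},
\begin{equation}\label{eq:expansion}
n\,\E_P\Big[\Big(\hat\psi_n-\psi(P)-\frac1n\sum_{i=1}^n\varphi_P(X_i)\Big)^2\Big]\longrightarrow0 .
\end{equation}
In particular, $n\Var_P(\hat\psi_n)\to V(P)$ and $\sqrt n(\hat\psi_n-\psi(P))\to_DN(0,V(P))$.
\end{Theorem}

\begin{Remark}
The complete U-statistics need not be computed. Averaging over $n^2$ subsets drawn uniformly at random preserves unbiasedness and adds $O(n^{-2}\log^2n)$ to the variance under Assumption \ref{ass}(a).
\end{Remark}

\subsection{Characterising operators}

For operators in one observation, Assumption \ref{ass} reduces to a familiar condition. We say that $\A_\theta$ \emph{characterises $P_\theta$ among signed measures} if every $h\in L^2(P_\theta)$ with $\E_\theta[h(X)\A_\theta f_j(X)]=0$ for all $j$ is constant.

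\begin{Theorem}\label{thm:affine}
Let $d=1$ and let $B$ be bounded. Let $\theta$ be a regular point near which $\E_{\theta'}[u^2]$ is bounded, and suppose that $\A_\theta$ characterises $P_\theta$ among signed measures. Suppose also that one of the following holds:
\begin{itemize}
\item[(i)] the operator is affine in the parameter, that is, $g=(1,\theta^\top)^\top$;
\item[(ii)] $g$ is differentiable, Assumption \ref{ass}(b) holds, and the vectors orthogonal to all $\nabla R(g(\theta))$, $R\in\cR$, are spanned by $g(\theta)$ and its partial derivatives.
\end{itemize}
Then Assumption \ref{ass} holds at $P_\theta$, and $n\Var_\theta(\hat\psi_n)\to\nabla\psi^\top I(\theta)^{-1}\nabla\psi$. The operators of Example \ref{ex:density} always characterise $P_\theta$ among signed measures.
\end{Theorem}

Thus, for an affine density approach operator, no hypothesis beyond regularity and locally bounded variance is needed.

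\begin{Remark}\label{rem:plug}
The parameter itself need not have an unbiased estimator. Suppose, however, that $\theta=H(\E_\theta[u])$ near the true value, for a vector-valued $u$ and a differentiable $H$, as is the case for moment and SMOM estimators. Under the conditions of Theorem \ref{thm:affine}, the expansion \eqref{eq:expansion} and the delta method give $\sqrt n(H(\hat\psi_n)-\theta)\to_DN(0,I(\theta)^{-1})$. Unlike the efficient estimator of \cite{efgps}, this one does not use the distribution function.
\end{Remark}

The following consequence of the theory in \cite{rao,hoeffding48} shows that parameter-free identities are also necessary. Call a kernel a \emph{zero kernel} if it has mean zero under every law in $\cP$.

\begin{Proposition}\label{prop:barankin}
Let $\cP$ be any model and let $\E_P[u^2]<\infty$. Let $b_n(P)$ be the infimum of the variances at $P$ of all estimators based on $n$ observations that are unbiased for $\psi$ on $\cP$. Then
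\[
\lim_{n\to\infty}nb_n(P)=\inf_nnb_n(P)=\inf_K\|u^\flat-K^\flat\|_P^2,
\]
where $K$ runs through the zero kernels of all degrees with $\E_P[K^2]<\infty$.
\end{Proposition}

\subsection{Many small samples}

Suppose that we have $S$ independent samples of size $n\ge2m$, from laws $P_1,\ldots,P_S\in\cP$ that share the value $\psi(P_s)=\psi_0$ and are otherwise unrelated. This is the incidental parameter problem of \cite{neyman}. The Cram\'er--Rao bound for $\psi_0$ is
\[
V_{S,n}=\Big(n\sum_{s=1}^SV(P_s)^{-1}\Big)^{-1}.
\]
Fix $0<v_-<v_+$. From the first half of sample $s$, compute
\[
\frac1L\sum_i(\hat y_i-\hat\beta^\top\hat\kappa_i)^2-\Big(\frac1L\sum_i\hat y_i\Big)^2,
\]
and let $\hat V_s$ be the nearest point of $[v_-,v_+]$. Let $\Psi^{(2)}$ be the average of the statistics $U_s^{(2)}$ with weights proportional to $1/\hat V_s$. Define $\Psi^{(1)}$ with the halves exchanged, and put $\hat\Psi=(n_1\Psi^{(1)}+n_2\Psi^{(2)})/n$.

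\begin{Theorem}\label{thm:many}
Let $P_1,\ldots,P_S$ be drawn independently from a fixed unknown distribution on a subset of $\cP$. Suppose that on this subset $\psi=\psi_0$, Assumption \ref{ass} holds with a common $\delta$, the moments in part (a) are bounded, and $v_-\le V\le v_+$. Then $\E[\hat\Psi\mid P_1,\ldots,P_S]=\psi_0$ and $\E[(\hat\Psi-\psi_0)^2]\le C/(Sn)$ for all $S\ge1$ and $n\ge2m$. Moreover,
\[
\lim_{n\to\infty}\ \sup_{S\ge1}\ \bigg|\frac{\E[(\hat\Psi-\psi_0)^2]}{\E[V_{S,n}]}-1\bigg|=0 .
\]
\end{Theorem}

\section{Applications}

\subsection{The Pearson system}

Let $\theta=(\mu,c_0,c_1,c_2)$ and $\tau(x)=c_0+c_1x+c_2x^2$, with $\tau(\mu)>0$ and $c_2<1$. Let $(a,b)$ be the connected component of $\{\tau>0\}$ that contains $\mu$. The Pearson law $P_\theta$ has density
\[
p(x)\propto\frac{e^{-\Phi(x)}}{\tau(x)},\qquad\Phi(x)=\int_\mu^x\frac{y-\mu}{\tau(y)}\,dy,\qquad a<x<b .
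\]
It has mean $\mu$, variance $\tau(\mu)/(1-c_2)$ and Stein kernel $\tau$, which means that $\tau(x)p(x)=\E[(X-\mu)1_{\{X>x\}}]$; see \cite{stein86,afendras}. These are the laws of finite variance in the integrated Pearson family. Up to affine maps they are the normal, gamma, beta, inverse gamma, beta prime and type IV laws, the last including Student's. The operator
\[
\A_\theta f(x)=\tau(x)f'(x)+(\mu-x)f(x)
\]
is affine in $\theta$. Since $\tau p$ vanishes at both endpoints, we may use a dense sequence in $C_c^\infty(\R)$, whatever the support.

At a finite endpoint $a$ that is a simple zero of $\tau$, the density behaves like $|x-a|^{e-1}$, with \emph{exponent} $e=(\mu-a)/\tau'(a)>0$, and likewise at $b$. To all other endpoints we assign the exponent $\infty$. For an integer $k\ge5$, let $\cP_k$ consist of the laws $P_\theta$ whose exponents exceed $2/(k-2)$. Every $P_\theta$ lies in some $\cP_k$, and $\cP_5$ contains all those with a bounded density. The likelihood is unbounded on each $\cP_k$.

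We first need some unbiased estimator of $\tau$. The idea is to interpolate $\tau$ at the minimum, median and maximum of a sample, and to replace its unknown values by means of the covariance representation of the Stein kernel \cite{ernst}. Let $Y_1<\cdots<Y_{2k}$ be the order statistics of $X_1,\ldots,X_{2k}$, and let $Z_-<Z_+$ be those of $X_{2k+1},X_{2k+2}$. Define three intervals $\Delta_j$, each with two nodes $z_j,z_j'$:
\[
\begin{array}{c|ccc}
j&1&2&3\\\hline
\Delta_j&(-\infty,Y_1)&(Y_k,Y_{k+1})&(Y_{2k},\infty)\\
z_j,\ z_j'&Y_k,\ Y_{2k}&Y_1,\ Y_{2k}&Y_1,\ Y_{k+1}
\end{array}
\]
Then put
\begin{equation}\label{eq:tauhat}
\hat\tau(x)=\frac{2k+1}{2}(Z_+-Z_-)\sum_{j=1}^3(x-z_j)(x-z_j')\int_{\Delta_j\cap(Z_-,Z_+)}\frac{ds}{(s-z_j)(s-z_j')} .
\end{equation}
This is a quadratic polynomial in $x$, and the integrals are elementary logarithms. Let $u$ be the vector formed by $X_1$ and the three coefficients of $\hat\tau$, and let $\hat\theta_n$ be the estimator of Section \ref{sec:def}.

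A direction $w$ in the parameter space consists of a number $\nu$, added to $\mu$, and a polynomial $\rho$ of degree at most two, added to $\tau$. Its score $h_w$ is the centred version of
\begin{equation}\label{eq:pscore}
-\frac{\rho(x)}{\tau(x)}+\int_\mu^x\Big(\frac{\nu}{\tau(y)}+\frac{(y-\mu)\rho(y)}{\tau(y)^2}\Big)dy .
\end{equation}
Let $\mathcal D_\theta$ be the space of directions for which $\rho$ vanishes at every endpoint of exponent at most $2$. These directions keep fixed the endpoints that carry infinite information.

\begin{Theorem}\label{thm:pearson}
Let $k\ge5$ and $P_\theta\in\cP_k$.
\begin{itemize}
\item[(i)] The coefficients of $\hat\tau$ have finite variance, and $\E_\theta[\hat\tau(x)]=\tau(x)$ for all $x$. Hence $\E_\theta[\hat\theta_n]=\theta$ for all $n\ge2k+2$.
\item[(ii)] For each $w\in\mathcal D_\theta$, the line $\theta+tw$ is an admissible path with score $h_w$. Assumption \ref{ass} holds with $\cT=\{h_w:w\in\mathcal D_\theta\}$, and for all $\lambda\in\R^4$,
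\[
n\Var_\theta(\lambda^\top\hat\theta_n)\longrightarrow\max_{w\in\mathcal D_\theta\setminus\{0\}}\frac{(\lambda^\top w)^2}{\E_\theta[h_w(X)^2]} .
\]
In particular, $n\Cov_\theta(\hat\theta_n)\to I(\theta)^{-1}$ if both exponents exceed $2$.
\end{itemize}
\end{Theorem}

At a normal law, for example, $\hat\theta_n$ attains the bound of the four-parameter system. At a uniform law the same estimator attains the bound of the beta family with \emph{known} support.

\subsection{Stable distributions}

A non-degenerate stable law has characteristic function $\phi=e^\Lambda$, where
\[
\Lambda(t)=-\sigma^\alpha t^\alpha+\mathrm i\zeta\,\frac{t^\alpha-t}{\alpha-1}+\mathrm i\mu t,\qquad t>0,
\]
with $0<\alpha\le2$, $\sigma>0$ and $|\zeta|\le\sigma^\alpha|(\alpha-1)\tan(\pi\alpha/2)|$; see \cite{zolotarev}. All formulas are extended to $\alpha=1$ by continuity. For $\alpha<2$, equality in the last condition means total skewness. The usual Stein operator is fractional \cite{xu}, and $\alpha$ does not separate from the observation in it. With two observations the difficulty disappears. For $\lambda\in\{2,3\}$ put
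\begin{equation}\label{eq:stableop}
\A_\theta^\lambda f(x,y)=\big(x-\lambda^{1-\alpha}y-\eta_\lambda\big)f(x+\lambda y),\qquad
\eta_\lambda=(1-\lambda^{1-\alpha})\Big(\mu-\frac{\zeta}{\alpha-1}\Big).
\end{equation}
That this has mean zero expresses the classical linearity of regression between linear forms in stable variables \cite{klr}. We take $d=2$ and $g=(1,2^{1-\alpha},\eta_2,3^{1-\alpha},\eta_3)^\top$. The test functions are the real and imaginary parts of $\int w_j(t)e^{\mathrm itz}dt$, for a dense sequence $(w_j)$ in $C_c^\infty(0,\infty)$, scaled so that $\sum_jf_j(z)^2\le(1+|z|)^{-8}$.

The variables $X_1-X_2$ and $X_1+X_2-X_3-X_4$ are symmetric stable with scales $2^{1/\alpha}\sigma$ and $4^{1/\alpha}\sigma$. A symmetric stable variable $Z$ of scale one has $\E\log|Z|=\gamma(1/\alpha-1)$, where $\gamma$ is Euler's constant \cite{zolotarev}. So, much as in \cite{fan}, the kernels
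\[
u_1=\log_2\frac{|X_1+X_2-X_3-X_4|}{|X_1-X_2|},\qquad u_2=\log|X_1-X_2|+\gamma-(\gamma+\log2)u_1
\]
are unbiased for $1/\alpha$ and $\log\sigma$.

\begin{Theorem}\label{thm:stable}
The operators \eqref{eq:stableop} form a Stein system for the family of all non-degenerate stable laws. Let $u$ be $u_1$, $u_2$ or a bounded kernel. If $1/2<\alpha<2$ and the law is not totally skewed, then $\theta=(\alpha,\sigma,\zeta,\mu)$ is regular, and Assumption \ref{ass} holds with $\cT$ spanned by the four scores. In particular, the estimators of $1/\alpha$ and $\log\sigma$ are unbiased at all these stable laws, and at all the others, for $n\ge4$, and in the stated range they asymptotically attain the Cram\'er--Rao bound of the four-parameter family.
\end{Theorem}

\subsection{Variance-gamma distribution}

For $\theta=(r,\vartheta,\sigma,\mu)$ with $r,\sigma>0$, the variance-gamma law has characteristic function $e^{\mathrm i\mu t}(1-2\mathrm i\vartheta t+\sigma^2t^2)^{-r/2}$. Its Stein operator \cite{gaunt} is
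\[
\A_\theta f=\sigma^2(x-\mu)f''+\big(\sigma^2r+2\vartheta(x-\mu)\big)f'+\big(r\vartheta-(x-\mu)\big)f .
\]
We use the rows $(-xf,\,xf'',\,f'',\,xf',\,f',\,f)$, for $f$ in a dense sequence in $C_c^\infty(\R)$, and
\[
g=(g_0,\ldots,g_5)^\top=(1,\ \sigma^2,\ -\sigma^2\mu,\ 2\vartheta,\ \sigma^2r-2\vartheta\mu,\ r\vartheta+\mu)^\top .
\]
The operator is not affine in $\theta$, but its coefficients are a zero of the cubic
\[
R(g)=2g_1^2g_5+2g_0g_1g_2+g_2g_3^2-g_1g_3g_4 ,
\]
and we take $\cR=\{R\}$.

\begin{Theorem}\label{thm:vg}
Let $r>2$ and let $\E_{\theta'}[u^2]$ be bounded near $\theta$. Then the conditions of Theorem \ref{thm:affine}(ii) hold, so the unbiased estimator $\hat\psi_n$ asymptotically attains the Cram\'er--Rao bound of the four-parameter family at $\theta$.
\end{Theorem}

This covers all probabilities, moments and cumulants. One may also let $u$ consist of five rows whose means are linearly independent at $\theta$. Cramer's rule and Remark \ref{rem:plug} then give explicit efficient estimators of all four parameters, which involve no Bessel function. We do not claim that these last estimators are unbiased.

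\subsection{Rounded data}

Smoothness of the model cannot replace the Stein structure. Let a $N(\theta,1)$ variable be recorded only as lying in $(-\infty,-1]$, $(-1,1]$ or $(1,\infty)$. Put $F_\pm(\theta)=P_\theta(X\le\pm1)$. The mean of any kernel is a polynomial in $F_-$ and $F_+$. As $\theta\to\infty$, the monomial $F_-^iF_+^j$ is asymptotic to a constant times
\[
\theta^{-i-j}\exp\big(-(i+j)\theta^2/2-(i-j)\theta\big).
\]
Distinct monomials have distinct orders, so no non-zero polynomial vanishes on the model, and every symmetric zero kernel is zero. By Proposition \ref{prop:barankin}, no unbiased estimator of $F_-$ improves on the relative frequency. Its variance exceeds the Cram\'er--Rao bound at every $\theta$, because the score takes three distinct values and an indicator takes two.

\section{Discussion}

A Stein characterisation does asymptotically what a complete sufficient statistic does exactly: it turns an arbitrary unbiased estimator into an efficient one without introducing bias. Our results have limits. Exact unbiasedness relies on independence, so we do not reach the stationary processes of \cite{efgps}. The efficiency statements are asymptotic, and we make no claim about the mean squared error in a single small sample. As with other unbiased estimators, an estimate may fall outside the parameter space. We have not settled whether one sample size serves all Pearson laws, nor the efficiency question for stable laws with $\alpha\le1/2$ or variance-gamma laws with $r\le2$. It would also be useful to know for which affine operators the coefficients themselves have unbiased estimators, as they do in the Pearson system.

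\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:main}}

The vector $\hat\beta$ is bounded and independent of the half on which it is used. Each $K_j$ is integrable with mean zero under every $P\in\cP$. This proves unbiasedness. Now let $P$ satisfy Assumption \ref{ass}.

\emph{Step 1: a function $h\in L^2_0(P)$ is orthogonal to all $K_j^\flat$ if and only if $h\in\cT$.} By Hadamard's inequality, the $\ell^2$ norm of $K=(K_1,K_2,\ldots)$ is bounded by a constant times a finite sum of products of values of $B$ on disjoint blocks. Hence $\E\|K\|^{2+\delta}<\infty$, and $\E_{P_t}\|K\|^2$ is bounded along admissible paths. By \eqref{eq:derivative}, every element of $\cT$ is orthogonal to all $K_j^\flat$.

Conversely, let $h$ be orthogonal to all $K_j^\flat$. For a square-integrable kernel $W$, the number $\langle W^\flat,h\rangle$ is the derivative at $\epsilon=0$ of the integral of $W$ against the product of copies of the signed measure $(1+\epsilon h)P$. Let $\sM_j(\epsilon)$ be this integral for $W=M_j$. By Assumption \ref{ass}(b), there is a $J$ for which the $q-1$ rows $\sM_j(0)$, $j\in J$, are linearly independent. Let $\mathsf N(\epsilon)$ be the cofactor vector of the rows $\sM_j(\epsilon)$, $j\in J$. Then $\mathsf N(0)=cg$ with $c\ne0$, and we put $v=\mathsf N'(0)/c$.

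By multilinearity, the integrals of the kernels \eqref{eq:zero} are $\sM_j(\epsilon)\mathsf N(\epsilon)$ and $R(\mathsf N(\epsilon))$. Their derivatives at $0$ vanish, so
\[
\sM_j'(0)g+\sM_j(0)v=0\quad\text{for all }j,\qquad\nabla R(g)^\top v=0\quad\text{for all }R\in\cR .
\]
The first equation is \eqref{eq:lin}, and Assumption \ref{ass}(c) gives $h\in\cT$.

Put $y=u^\flat+m\psi$ and $\kappa=(K_1^\flat,K_2^\flat,\ldots)$. It follows that, for $\beta\in\ell^2$,
\begin{equation}\label{eq:Q}
Q(\beta):=\E[(y(X)-\beta^\top\kappa(X))^2]=m^2\psi^2+V(P)+D(\beta),\qquad D(\beta)=\|u^\flat-\varphi_P-\beta^\top\kappa\|_P^2,
\end{equation}
and that the infimum of $D$ over finitely supported $\beta$ is zero.

\emph{Step 2: the empirical criterion.} Let $\hat Q(\beta)=L^{-1}\sum_i(\hat y_i-\beta^\top\hat\kappa_i)^2$, and let $\varepsilon_n$ be the supremum of $|\hat Q-Q|$ over $\beta\in\R^n$ with $\|\beta\|\le\log n$. We claim that $\E[\varepsilon_n]\to0$.

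Given $X_i'$, the vector $(\hat y_i,\hat\kappa_i)$ is a mean of $L$ i.i.d.\ terms. Its expectation is $(y(X_i'),\kappa(X_i'))$, restricted to the coordinates in use. The mean squared distance between the two is at most $C/L$. By the Cauchy--Schwarz inequality, replacing the former by the latter changes $\hat Q$ on the ball by an amount whose supremum has expectation $O(L^{-1/2}\log^2n)$.

After this replacement, the deviation from $Q$ on the ball is at most $e_0+2e_1\log n+e_2\log^2n$. Here $e_0,e_1,e_2$ are the norms of the centred sample means of $y^2$, $y\kappa$ and $\kappa\otimes\kappa$, the last in the Hilbert--Schmidt norm. The law of large numbers gives $\E[e_0]\to0$. The Hilbert space valued variables $y\kappa$ and $\kappa\otimes\kappa$ have a finite moment of some order $s\in(1,2]$, so $\E[e_1+e_2]=O(L^{1/s-1})$. This proves the claim.

\emph{Step 3: the regression.} The vector $\tilde\beta$ minimises $\hat Q(\beta)+\|\beta\|^2/\log n$. Comparison with $\beta=0$ gives
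\[
\mathbb P(\|\tilde\beta\|>\log n)\le\mathbb P(\hat Q(0)>\log n)\le C/\log n .
\]
Fix a finitely supported $\beta^\circ$. For large $n$, on the complement of this event we have $Q(\hat\beta)\le Q(\beta^\circ)+\|\beta^\circ\|^2/\log n+2\varepsilon_n$. On the event itself, $Q(\hat\beta)=Q(0)$. Therefore $\limsup\E[D(\hat\beta)]\le D(\beta^\circ)$, and Step 1 gives $\E[D(\hat\beta)]\to0$.

\emph{Step 4: the U-statistics.} In Hoeffding's decomposition \cite{hoeffding48} of a U-statistic with kernel $W$ of degree $m$ and sample size $n_2$, the terms of order at least two have total variance at most $(m/n_2)^2\Var(W)$. They are orthogonal to the linear term. Conditioning on $\hat\beta$, and writing $\bar\varphi^{(2)}$ for the mean of $\varphi_P$ over the second half, we obtain
\begin{equation}\label{eq:half}
n_2\,\E\big[(U^{(2)}-\psi-\bar\varphi^{(2)})^2\big]\le\E[D(\hat\beta)]+C(1+\log^2n)/n\longrightarrow0 .
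\end{equation}
The same holds for $U^{(1)}$, and \eqref{eq:expansion} follows from the triangle inequality. \qed

Taking $\beta^\circ=0$ in Step 3 shows in addition that the left side of \eqref{eq:half} is bounded, for all $n\ge2m$, by a constant that depends on $P$ only through $\delta$ and a bound on the moments in Assumption \ref{ass}(a).

\subsection{Proof of Theorem \ref{thm:affine}}

The coordinate lines through $\theta$ are admissible. Let $s$ be the score vector and $\partial g$ the Jacobian of $g$. Differentiating \eqref{eq:stein} with the help of \eqref{eq:derivative} gives
\begin{equation}\label{eq:scoreeq}
\E[(c^\top s)\,\A_\theta f_j]+\E[M_j]\,\partial g\,c=0\qquad\text{for all }c\in\R^p\text{ and all }j .
\end{equation}
In both cases, any $v$ allowed in Assumption \ref{ass}(c) has the form $v_0g+\partial g\,c$. If $(h,v)$ solves \eqref{eq:lin}, then by \eqref{eq:scoreeq} the centred function $h-c^\top s$ is orthogonal to all $\A_\theta f_j$. It is therefore zero, which proves part (c).

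In case (i), every $v\in\R^q$ has this form. If $\E[M_j]v=0$ for all $j$, the same argument with $h=0$ gives $c^\top s=0$, and so $c=0$. This proves part (b). Part (a) is clear.

Finally, in Example \ref{ex:density} we have $\E[h\A_\theta f]=\int h\,(\tau_\theta p_\theta f)'dx$. If this vanishes for the dense sequence, it vanishes for all $f\in C^1_c(a,b)$. The functions $\tau_\theta p_\theta f$ exhaust $C_c^1(a,b)$, so $h$ has distributional derivative zero. \qed

\subsection{Proof of Proposition \ref{prop:barankin}}

Let $T$ be an unbiased estimator based on $n$ observations, with finite variance at $P$. Then $u-T$ is a zero kernel, and $\Var(T)\ge\sum_i\Var(\E[T\mid X_i])\ge\|T^\flat\|_P^2/n$. This gives the lower bound for each $n$. Conversely, for a square-integrable zero kernel $K$, the U-statistic with kernel $u-K$ is unbiased, and $n$ times its variance tends to $\|u^\flat-K^\flat\|_P^2$. \qed

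\subsection{Proof of Theorem \ref{thm:many}}

Let $\pi_s\propto1/\hat V_s$ and $\pi_s^*\propto1/V(P_s)$ be weights that sum to one. Both are at most $C/S$. Given all the laws $P_s$ and all first halves, the weights are fixed, and the pairs $(U_s^{(2)}-\psi_0,\bar\varphi_s^{(2)})$ are independent and centred. This gives unbiasedness. Together with the uniform bound on \eqref{eq:half}, it also gives the bound $C/(Sn)$. Moreover,
\begin{equation}\label{eq:pool}
Sn\,\E\Big[\Big(\Psi^{(2)}-\psi_0-\sum_s\pi_s^*\bar\varphi_s^{(2)}\Big)^2\Big]
\le Cn\,\E\big[(U_1^{(2)}-\psi_0-\bar\varphi_1^{(2)})^2\big]+C\,\E\big[(S\pi_1-S\pi_1^*)^2\big].
\end{equation}
The first term does not depend on $S$, and it tends to zero by \eqref{eq:half} and dominated convergence. For the second, note that
\[
|S\pi_1-S\pi_1^*|\le C|\hat V_1-V(P_1)|+\frac CS\sum_s|\hat V_s-V(P_s)| ,
\]
so that it is at most $C\,\E[(\hat V_1-V(P_1))^2]$. Given $P_1$, Steps 2 and 3 and \eqref{eq:Q} show that $\hat Q(\hat\beta)\to m^2\psi_0^2+V(P_1)$ in probability, and $L^{-1}\sum_i\hat y_i\to m\psi_0$ in probability. Since $\hat V_1$ is bounded, \eqref{eq:pool} tends to zero uniformly in $S$.

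The same holds for $\Psi^{(1)}$. Thus $\hat\Psi-\psi_0$ differs by $o((Sn)^{-1/2})$ in $L^2$ from $\sum_s\pi_s^*\bar\varphi_s$, where $\bar\varphi_s$ is the mean of $\varphi_{P_s}$ over the whole of sample $s$. The conditional variance of this sum is $V_{S,n}$, which lies between $v_-/(Sn)$ and $v_+/(Sn)$. \qed

\subsection{Proof of Theorem \ref{thm:pearson}}

\emph{Step 1: moments of $\hat\tau$.} The density is bounded, except near endpoints of exponent less than one. So there are $H<\infty$ and $\gamma\in(2/(k-2),1]$ such that every interval of length $\epsilon$ has probability at most $H\epsilon^\gamma$. Let $G$ be the smallest range of any $k$ of the variables $X_1,\ldots,X_{2k}$. The interval $\Delta_j$ lies on one side of each of its nodes, at distance at least $G$. By the Cauchy--Schwarz inequality, $\int_{\Delta_j}|s-z_j|^{-1}|s-z_j'|^{-1}ds\le1/G$. The coefficients of $\hat\tau$ are therefore bounded by
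\[
C(Z_+-Z_-)\sum_{i\ne l\le2k}(1+|X_i|)(1+|X_l|)\,G^{-1} .
\]
Condition on $X_i$ and $X_l$. If a given set of $k$ variables has range at most $\epsilon$, then at least $k-2$ of the remaining variables lie within $\epsilon$ of one fixed member of the set. Hence $\mathbb P(G\le\epsilon\mid X_i,X_l)\le C\epsilon^{\gamma(k-2)}$. Since $\gamma(k-2)>2$, the conditional expectation of $G^{-2}$ is bounded. It follows that $\E\|u\|^2$ is bounded in terms of $k$, $\gamma$, $H$ and $\E[X^2]$.

\emph{Step 2: the mean of $\hat\tau$.} For independent copies $X,X'$ we have
\[
\tau(s)p(s)=\E[(X-X')1_{\{X>s\}}]=\E[(X-X')1_{\{X'<s<X\}}]=\tfrac12\E[(Z_+-Z_-)1_{\{Z_-<s<Z_+\}}].
\]
Let $X_0$ be a further observation. By Fubini's theorem, which Step 1 justifies,
\[
\E[\hat\tau(x)]=(2k+1)\,\E\bigg[\tau(X_0)\sum_{j=1}^31_{\{X_0\in\Delta_j\}}\frac{(x-z_j)(x-z_j')}{(X_0-z_j)(X_0-z_j')}\bigg].
\]
The three events say that $X_0$ is the minimum, the median or the maximum of $X_0,\ldots,X_{2k}$. In each case $z_j$ and $z_j'$ are the other two of these three statistics. By exchangeability, the right side is the expected value at $x$ of the Lagrange interpolant of $\tau$ at the three statistics. Since $\tau$ is quadratic, the interpolant is $\tau$ itself. This proves (i).

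\emph{Step 3: the linearised equation.} After subtracting a multiple of $g$, the vector $v$ in \eqref{eq:lin} corresponds to a direction $(\nu,\rho)$, and the equation reads
\begin{equation}\label{eq:plin}
\E\big[(\tau h+\rho)(X)f'(X)+\big((\mu-X)h(X)+\nu\big)f(X)\big]=0,\qquad f\in C_c^\infty(\R).
\end{equation}
Suppose first that $h=0$. Letting $f$ increase to $1$ with $f'\to0$ uniformly gives $\nu=0$. The integrable function $\rho p$ is then constant on $\R$, so $\rho=0$. This proves Assumption \ref{ass}(b).

In general, \eqref{eq:plin} says that $F=(\tau h+\rho)p$ has the locally integrable derivative $((\mu-x)h+\nu)p$ on $\R$. So $F$ has a continuous version, which vanishes outside $(a,b)$. Using $(\tau p)'=(\mu-x)p$, we find on $(a,b)$ that
\[
\Big(h+\frac\rho\tau\Big)'=\Big(\frac F{\tau p}\Big)'=\frac\nu\tau+\frac{(x-\mu)\rho}{\tau^2} .
\]
Thus $h$ equals \eqref{eq:pscore} up to a constant. At an endpoint $a$ of finite exponent $e$, integration gives $\tau h+\rho\to e\rho(a)$, and so $\tau h\to(e-1)\rho(a)$. Suppose that $\rho(a)\neq0$. Then $F(a)=0$ forces $p\to0$, that is, $e>1$. Square-integrability of $h$ then forces $e>2$. The same holds at $b$. Hence $h=h_w$ with $w\in\mathcal D_\theta$.

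\emph{Step 4: admissibility.} Fix $w=(\nu,\rho)\in\mathcal D_\theta$ and put $\mu_t=\mu+t\nu$ and $\tau_t=\tau+t\rho$, with support $(a_t,b_t)$. On the support define
\[
\Phi_t(x)=\int_\mu^x\frac{y-\mu_t}{\tau_t(y)}\,dy,\qquad\tilde p_t=\frac{e^{-\Phi_t}}{\tau_t},\qquad\tilde h_t=\frac{\partial}{\partial t}\log\tilde p_t ,
\]
and set $\tilde p_t=\tilde h_t=0$ elsewhere. The function $\tilde h_t$ is \eqref{eq:pscore} with $\tau_t$ and $y-\mu_t$ in place of $\tau$ and $y-\mu$. We treat the right end of the support, the left end being symmetric. We claim that there are $x_0\in(\mu,b)$ and $\omega\in(0,1/2)$ such that, for small $|t|$ and $x_0\le x<b_t$,
\begin{equation}\label{eq:tail}
|\rho(x)|/\tau_t(x)\le Ce^{\omega\Phi_t(x)},\qquad\text{and also}\qquad1/\tau_t(x)\le Ce^{\omega\Phi_t(x)}\quad\text{if }e>2,
\end{equation}
where $e$ is the exponent of $b$.

If $e\le2$, then $b$ is a simple zero of $\tau$ and a zero of $\rho$. So $b_t=b$ and $\rho/\tau_t$ is bounded.

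If $e>2$, fix $\omega_1\in(1/e,1/2)$, taking $\omega_1=1/8$ when $e=\infty$. For $x_0$ close enough to $b$ and $|t|$ small,
\begin{equation}\label{eq:slope}
-\tau_t'(y)\le\omega_1(y-\mu_t),\qquad x_0\le y<b_t .
\end{equation}
At a simple zero this holds because $-\tau'(b)=(b-\mu)/e$ and $b_t\to b$. At a double zero it holds because $-\tau'\le2c_2(b-x_0)$ on $[x_0,\infty)$, and for $b=\infty$ because $\tau'\ge0$ eventually; in both cases $\rho'$ grows at most linearly. Dividing \eqref{eq:slope} by $\tau_t$ and integrating gives $1/\tau_t\le Ce^{\omega_1\Phi_t}$.

If $b$ is a simple zero or $c_2>0$, then $|\rho|\le C(1+\tau_t)$ on $[x_0,b_t)$, and \eqref{eq:tail} follows. In the remaining case $b=\infty$ and $c_2=0$. For large $x_0$ and small $|t|$ we then have $\tau_t(y)\le(y-\mu_t)^2/16$. Hence $(x-\mu_t)^2\le Ce^{\Phi_t(x)/8}$, and \eqref{eq:tail} holds with $\omega=1/4$. The claim is proved.

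On $[x_0,b_t)$ we have $dx/\tau_t\le C\,d\Phi_t$. So \eqref{eq:tail} gives $|\tilde h_t|\le Ce^{\omega\Phi_t}$, and for $x_1\in(x_0,b)$,
\[
\limsup_{t\to0}\int_{x_1}^\infty\tilde h_t^2\,\tilde p_t\,dx\le Ce^{-(1-2\omega)\Phi(x_1)} .
\]
The right side tends to zero as $x_1\to b$. On compact subsets of $(a,b)$ all the functions converge uniformly. Hence $\tilde h_t\sqrt{\tilde p_t}\to\tilde h_0\sqrt{\tilde p_0}$ in $L^2(dx)$.

For fixed $x$, the small values of $t$ for which $x\in(a_t,b_t)$ form an open interval. The point $x$ can leave the support only at an end with $e>2$. When it does, $\Phi_t(x)\to\infty$, and $\tilde p_t(x)\to0$ by \eqref{eq:tail}. So $t\mapsto\sqrt{\tilde p_t(x)}$ is continuous, and for almost every $x$,
\[
\sqrt{\tilde p_t(x)}-\sqrt{\tilde p_0(x)}=\frac12\int_0^t\tilde h_s(x)\sqrt{\tilde p_s(x)}\,ds .
\]
It follows that $\sqrt{\tilde p_t}$ is differentiable at $0$ in $L^2(dx)$. After normalisation, the path is differentiable in quadratic mean with score $h_w$.

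At an end with $e>2$, the densities are uniformly bounded by \eqref{eq:tail}, and the exponent of $b_t$ exceeds $2$ by \eqref{eq:slope}. At an end with $e\le2$, they are at most $C|b-x|^{e_t-1}$, where the exponent $e_t$ tends to $e$. So the path stays in $\cP_k$, and the constants of Step 1 can be chosen independently of $t$. The path is admissible.

Together with Step 3, this proves Assumption \ref{ass}(c). By \eqref{eq:derivative}, $\langle\lambda^\top u^\flat,h_w\rangle=\lambda^\top w$, so the limit in (ii) follows from \eqref{eq:expansion} and \eqref{eq:cr}. \qed

\subsection{Proof of Theorem \ref{thm:stable}}

\emph{Step 1: bounds on the density.} Fix $\alpha_0\in(0,\min(\alpha,1))$. Let $F$ be $\phi$ or one of its partial derivatives in $\theta$. Locally uniformly in $\theta$, for $t\ne0$,
\[
|F(t)|\le Ce^{-c|t|^{\alpha_0}},\qquad|F^{(i)}(t)|\le C|t|^{\alpha_0-i}e^{-c|t|^{\alpha_0}},\quad i=1,2 .
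\]
Splitting the integral at $|t|=2\epsilon$ gives $\int|F'(t+\epsilon)-F'(t)|\,dt\le C\epsilon^{\alpha_0}$. Fourier inversion with $\epsilon=\pi/|x|$ now yields
\[
p_\theta(x)+\|\partial_\theta p_\theta(x)\|\le C(1+|x|)^{-1-\alpha_0}.
\]
Since $B\le C\sum_\lambda(1+|x|)(1+|x+\lambda y|)^{-3}$, we get $\E[B^s]\le C\int(1+|x|)^{s-2-2\alpha_0}dx$ for $s\ge1$. This is finite for $s<1+2\alpha_0$. So $B$ is integrable under every stable law, and it has a locally bounded moment of order $2+\delta$ if $\alpha>1/2$. The density bound, applied to symmetric stable laws, also shows that $\E[u_1^2+u_2^2]$ is locally bounded.

Regularity is essentially classical \cite{dumouchel}, and follows quickly here. If $\alpha<2$ and the law is not totally skewed, the L\'evy density is $c_\pm|x|^{-1-\alpha}$, with $c_\pm>0$ continuous in $\theta$, and $p_\theta$ is positive. The event that there is exactly one jump of size greater than one gives $p_\theta(x)\ge c(1+|x|)^{-1-\alpha}$, locally uniformly. We may take $2\alpha_0>\alpha$. The Fisher information is then finite and continuous by dominated convergence. Together with the continuous differentiability of $\sqrt{p_\theta(x)}$, this implies differentiability in quadratic mean \cite[Lemma 7.6]{vdv}. The information is invertible because the four partial derivatives of $\Lambda$ are linearly independent over $\R$.

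\emph{Step 2: Fourier form.} Let $f(z)=\int w(t)e^{\mathrm itz}dt$ with $w\in C_c^\infty(0,\infty)$. Let $\nu_1,\nu_2$ be finite signed measures, at least one of whose Fourier transforms is smooth on $(0,\infty)$. Whenever the left side converges absolutely,
\[
\iint xf(x+\lambda y)\,\nu_1(dx)\,\nu_2(dy)=-\mathrm i\int w(t)\,\hat\nu_1'(t)\,\hat\nu_2(\lambda t)\,dt ,
\]
with the derivative understood in the sense of distributions. To see this, integrate first against the measure with the smooth transform, and integrate by parts in $t$. An analogous formula holds with the factor $y$. Therefore
\[
\E[\A^\lambda_\theta f]=-\mathrm i\int w(t)\phi(t)\phi(\lambda t)\big(\Lambda'(t)-\lambda^{1-\alpha}\Lambda'(\lambda t)-\mathrm i\eta_\lambda\big)dt .
\]
This vanishes, since $\Lambda(t)-\lambda^{-\alpha}\Lambda(\lambda t)=\mathrm i\eta_\lambda t$. So we have a Stein system.

\emph{Step 3: the linearised equation.} Let $\theta$ be in the stated range and let $(h,v)$ solve \eqref{eq:lin}. We may assume that $v=(0,v_2,v_2',v_3,v_3')^\top$. The function $\xi(t)=\E[h(X)e^{\mathrm itX}]/\phi(t)$ is continuous, and $\xi(0)=0$. Since $B$ is square-integrable, Step 2 applies with one measure equal to $hP_\theta$ and the other to $P_\theta$. It turns \eqref{eq:lin} into
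\[
\xi'(t)-\lambda^{1-\alpha}\xi'(\lambda t)=v_\lambda\Lambda'(\lambda t)+\mathrm iv_\lambda'
\]
in the sense of distributions on $(0,\infty)$. Integrating from $0$, we get
\begin{equation}\label{eq:functional}
\xi(t)-\lambda^{-\alpha}\xi(\lambda t)=v_\lambda\Lambda(\lambda t)/\lambda+\mathrm iv_\lambda't,\qquad t>0,\quad\lambda\in\{2,3\}.
\end{equation}
If $h=0$, the real and imaginary parts give $v=0$. This proves Assumption \ref{ass}(b).

Each score solves \eqref{eq:functional}, with $\xi$ and $v$ the corresponding partial derivatives of $\Lambda$ and $g$. The Jacobian of $(2^{1-\alpha},\eta_2)$ with respect to $(\alpha,\zeta)$ is triangular and invertible, also at $\alpha=1$. After subtracting a combination of scores from $h$, we may therefore assume that $v_2=v_2'=0$. Then $\xi(t)=t^\alpha\chi(\log t)$, where $\chi$ is continuous with period $\log2$.

For $\lambda=3$, equation \eqref{eq:functional} says that $\chi(s)-\chi(s+\log3)$ has the form $c+c'e^{(1-\alpha)s}$, or $c+c's$ if $\alpha=1$. This function is periodic with mean zero, so $c=c'=0$. Since $\log3/\log2$ is irrational, $\chi$ is a complex constant. Finally, $t^\alpha$ is a real multiple of $\partial_\sigma\Lambda$, and $\mathrm it^\alpha=(\alpha-1)\partial_\zeta\Lambda+\partial_\mu\Lambda$. By uniqueness of Fourier transforms, $h$ is a combination of scores. This proves Assumption \ref{ass}(c). \qed

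\subsection{Proof of Theorem \ref{thm:vg}}

Put $Q(t)=1-2\mathrm i\vartheta t+\sigma^2t^2$ and $\phi=e^{\mathrm i\mu t}Q^{-r/2}$. A finite signed measure $\nu$ that annihilates all $\A_\theta f_j$ annihilates $\A_\theta f$ for all Schwartz functions $f$. So $Q\hat\nu'=(\mathrm i\mu Q-rQ'/2)\hat\nu$ in the sense of distributions. Since $Q$ has no real zero, $\hat\nu$ is a multiple of $\phi$. Thus $\A_\theta$ characterises $P_\theta$ among signed measures.

Suppose that $\E[M_j]v=0$ for all $j$. In the same way we get $Q_v\phi'=P_v\phi$, where $Q_v$ and $P_v$ are polynomials of degree at most two that depend linearly and injectively on $v$. The function $\phi'/\phi$ has poles at the two distinct zeros of $Q$. So $Q_v$ is a multiple of $Q$, and $v$ is the same multiple of $g$. This is Assumption \ref{ass}(b).

Since $\partial R/\partial g_5=2\sigma^4\ne0$, the vectors orthogonal to $\nabla R(g)$ form a space of dimension five. It contains $g$ and its four partial derivatives. These are linearly independent, because $g_0=1$ and $\theta$ is a smooth function of $(g_1,\ldots,g_4)$.

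It remains to check regularity. The density is $C_\theta e^{\vartheta(x-\mu)/\sigma^2}k_\nu(c_\theta|x-\mu|)$, with smooth positive $C_\theta,c_\theta$, with $\nu=(r-1)/2>1/2$, and with
\[
k_\nu(z)=z^\nu\mathrm K_\nu(z)=2^{\nu-1}\int_0^\infty s^{\nu-1}e^{-s-z^2/(4s)}ds ,
\]
where $\mathrm K_\nu$ is the modified Bessel function \cite{gaunt}. The ratio $k_\nu'/k_\nu=-\mathrm K_{\nu-1}/\mathrm K_\nu$ lies in $[-1,0]$ and vanishes at $z=0$. Moreover, $\log k_\nu(z)$ is convex in $\nu$ and of size $O(1+z)$, so its derivative in $\nu$ is $O(1+z)$. Hence the density is positive and continuously differentiable in $\theta$, and its scores grow at most linearly, locally uniformly in $\theta$. The tails are exponential, so the Fisher information is continuous, and \cite[Lemma 7.6]{vdv} applies. The information is invertible by \eqref{eq:scoreeq}, Assumption \ref{ass}(b) and the linear independence just shown. \qed

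\end{document}
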